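# Limits of structure removal for distributions on binary vectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Freund and Haussler learn their influence combination model, now called the restricted Boltzmann machine, one hidden unit at a time, removing each unit from the sample before searching for the next. They found a removal procedure for real-valued inputs and left the binary case open.

In the first part of this paper we settle that case for procedures that alter one example at a time and do not know the remaining units. Let the weights of the removed unit be bounded away from zero and infinity. Let the combined weights of the remaining units have independent coordinates, drawn from a fixed distribution with at least three values. If a procedure hides the removed unit up to variation distance $\epsilon$, then on average its output identifies the right one of $K$ states of the remaining units with probability at most $\epsilon+K^{-\lambda}$. The exponent $\lambda>0$ does not depend on the number $n$ of input bits. For equal weights on the removed unit and independent states we find the best exponent exactly. For small, uniformly distributed remaining weights we give a matching bit-flipping procedure, and locate the threshold for removal at weights of order $n^{-1/6}$.

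In the second part we show that a binary unit can instead be cancelled inside the model. Whatever its weights, $O(\delta^{-1/2}n^3\log n)$ additional units cancel it up to a factor $e^{\pm\delta}$. For real-valued inputs this is impossible.

## 1. Introduction

Suppose that we have a sample of binary vectors in which several hidden influences combine, and that we have identified one of them. To find the others, we would like to edit the sample so that the known influence disappears and the unknown ones stay. In the coffee shop example of Freund and Haussler [FH94], we have discovered the golf club, and we want to rewrite each Sunday's list of customers as if the club had stayed home. We must do this without knowing which other groups its members belong to.

This step is called *structure removal* in the projection pursuit literature [Hub85, Fri87, Zhu04]. The greedy algorithm of [FH94] rests on a simple version of it for the real-valued combination model: guess whether the unit was active, and if so subtract its weight vector. The authors report that they could not find a good procedure for the binary model [FH94][Sec. 3.4]. They therefore treat binary data as real-valued, which they justify only for small weights. A later greedy method avoids the issue by drawing samples from the current model [WZH02]. Work on concept erasure, such as [BSR+23], has a related goal, but fits its transformation to the data and asks only that linear predictors fail.

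We show that the procedure Freund and Haussler were looking for does not exist. We consider procedures that, like theirs, act on one example at a time and know only the unit to be removed.¹ If that unit is densely connected and the other weights are random and of constant size, then hiding it destroys all but a bounded number of bits about the rest of the model, however long the vectors are. This holds for any output alphabet and any amount of computation.

We then determine how much can be achieved. When the removed unit has equal weights, the best exponent in our bound is given by an inequality about a single bit. If the output must be a sample of a fixed number of remaining units, then essentially the only useful examples are those in which the removed unit was already off. For small weights there is a good procedure. It works for weights below $n^{-1/6}$, well beyond the range $n^{-1/2}$ in which [FH94] justify their approximation for dense weights, and no procedure works above that scale.

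The closest earlier results are in information theory. Two parties who observe correlated sequences generally cannot agree on many random bits [GK73, Wit75], and Bogdanov and Mossel [BM11] bound their chance of agreeing by hypercontractivity. Our problem asks only for agreement *in distribution*, that is, for a common garbling of two experiments in the sense of Blackwell [Bla53]. Kolchinsky [Kol22] uses exact common garblings to define redundant information. The usual hypercontractive bounds give nothing here, because the parameters of our two experiments determine each other. We prove an inequality for the restricted class of functions that can be estimated from one bit. It extends to $n$ bits by the familiar tensorization argument [AG76], and we apply it as in Arimoto's strong converse [Ari73].

Finally we turn from the sample to the model. Each hidden unit adds a convex function with coefficient one to the log-probability, and [FH94][Sec. 3.4] note that this is much more restrictive than general projection pursuit. We show that on binary vectors the restriction costs only a polynomial factor. Small examples of units that cancel each other are known [BKMM18]. Martens, Chattopadhyay, Pitassi and Zemel [MCPZ13] represent functions of $\sum_j x_j$ with $O(n^2)$ units. By repeating inputs, their construction handles integer weights at a cost polynomial in the magnitude of the weights, which can be exponential in $n$ [Hås94]. Our bound does not depend on the weights.

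¹ Some such restriction is necessary, since a procedure that knows the whole model can generate fresh examples. Our main bound tolerates a limited number of bits of knowledge about the other units. It does not cover procedures that pool many examples.

## 2. Structure removal in the combination model

### 2.1 Notation

For $v\in R^n$ we denote by $P_v$ the Bernoulli product distribution
$$P_v(x)=\prod_{j=1}^n\frac{1+x_j\tanh v_j}{2},\qquad x\in\{\pm1\}^n .$$
We write $t_+=\max(t,0)$ and $\mathrm{sp}(t)=\ln(1+e^t)$. The *affinity* of two distributions $Q,Q'$ is $\sum_y\sqrt{Q(y)Q'(y)}$.

We consider a combination model with hidden units $0,1,\dots,m$. Unit 0, which is to be removed, has weight vector $w$ and bias $\theta$. The model is
$$p(x)\ \propto\ \left(1+e^{w\cdot x+\theta}\right)\prod_{i=1}^m\left(1+e^{\omega^{(i)}\cdot x+\theta^{(i)}}\right). \tag{2.1}$$
The state of unit 0 is $h_0\in\{0,1\}$. A state $h\in\{0,1\}^m$ of the remaining units has *combined weight* $\omega(h)=\sum_i h_i\omega^{(i)}$. Given $(h_0,h)$, the input has distribution $P_{h_0w+\omega(h)}$. In the real-valued model it is Gaussian, with mean $h_0w+\omega(h)$ and identity covariance.

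### 2.2 Removal procedures

Given $x$, the variable $h_0$ is independent of $h$ and equals 1 with probability $1/(1+e^{-w\cdot x-\theta})$. A coin with this bias is therefore as good as the true value of $h_0$, and we give that value to the procedure for free.

A *procedure* is a pair $T_0,T_1$ of randomized maps from $\{\pm1\}^n$ to a finite set.² It turns the example $x$ into $y$ with probability $T_{h_0}(x,y)$. We require only $\sum_yT_{h_0}(x,y)\le1$, so examples may be discarded. If the remaining units have combined weight $v$, the two possible output distributions are
$$Q^0_v(y)=\sum_xP_v(x)T_0(x,y),\qquad Q^1_v(y)=\sum_xP_{w+v}(x)T_1(x,y). \tag{2.2}$$

Consider $K$ states of the remaining units, with combined weights $v^{(1)},\dots,v^{(K)}$, and abbreviate $Q^0_{v^{(i)}},Q^1_{v^{(i)}}$ to $Q^0_i,Q^1_i$. A procedure has two tasks. The output should no longer depend on $h_0$, and it should still show the state of the remaining units. We measure these by the *leak* $\epsilon$ and the *accuracy* $\alpha$:
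$$\epsilon=\frac1K\sum_i\sum_y\left(Q^0_i(y)-Q^1_i(y)\right)_+,\qquad \alpha=\frac1K\sum_y\max_iQ^0_i(y).$$
When nothing is discarded, $\epsilon$ is the average variation distance between the two output distributions. The accuracy is the probability that an observer who knows all the weights identifies a uniformly chosen state from the output, when $h_0=0$.

We combine the two measures in the *score*
$$S=\frac1K\sum_y\max_i\sqrt{Q^0_i(y)\,Q^1_i(y)}. \tag{2.3}$$
Since $\sqrt{st}\ge s-(s-t)_+$, we have
$$\alpha\le\epsilon+S. \tag{2.4}$$
Conversely, if nothing is discarded, the Cauchy–Schwarz inequality gives $S^2\le\min(\alpha,1-\epsilon^2)$. Thus the score is close to 1 exactly when both tasks are done well.

² For a continuous output space, replace sums over $y$ by integrals with respect to $\sum_x(T_0(x,\cdot)+T_1(x,\cdot))$. The proofs are unchanged.

### 2.3 Discussion of the definition

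The real-valued procedure of [FH94] outputs $x-h_0w$. Given the remaining units, this is Gaussian with mean $\omega(h)$ for either value of $h_0$. Its leak is zero, and for fixed $K$ its score tends to 1 as the distances between the $v^{(i)}$ grow. If $w$ is orthogonal to the other weight vectors, the output is an exact sample of the model without unit 0.

A high score is a much weaker requirement than an exact sample. The output need not be binary, and the remaining units may be distorted in any way that keeps their states apart. We consider exact samples in Section 3.4.

## 3. Removing a unit from the sample

Throughout this section $\pi$ is a distribution on $R$ whose support has at least three points. A procedure may depend on $w$ and $\pi$.

### 3.1 An inequality for one bit

Let $v$ be a real random variable with distribution $\pi$. For $u\in R$, let $\mathcal F_u$ be the set of functions
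$$f(v)=\sum_{x=\pm1}\phi(x)\,\frac{1+x\tanh(u+v)}2,\qquad \phi\ge0, \tag{3.1}$$
that satisfy $Ef=1$. This set is a line segment whose endpoints are the two functions $1\pm\tanh(u+v)$, each divided by its mean. In particular its members are bounded, uniformly for $u$ in a bounded interval.

Let $\rho(u)$ be the correlation coefficient of $\tanh v$ and $\tanh(u+v)$. It is positive and continuous in $u$. With $\mu=\tanh v$ and $\tau=\tanh u$ we have
$$\tanh(u+v)=\frac{\tau+\mu}{1+\tau\mu}. \tag{3.2}$$
For $u\ne0$ the graph of this function of $\mu$ meets each line in at most two points. Hence $\rho(u)<1$. This is where the binary model differs from the real-valued one, whose means $v$ and $u+v$ are perfectly correlated.

For $u\neq0$, define $\kappa(u)$ to be the largest $\kappa\ge0$ such that
$$E\,(fg)^{(1+\kappa)/2}\le1\qquad\text{for all }f\in\mathcal F_0,\ g\in\mathcal F_u. \tag{3.3}$$
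The inequality holds at $\kappa=0$ by Cauchy–Schwarz, and its left side is continuous and convex in $\kappa$. It fails for large $\kappa$, because strictly increasing $f$ and $g$ both exceed 1 on a set of positive probability. So $\kappa(u)$ is finite, and (3.3) holds throughout $[0,\kappa(u)]$.

**Lemma 3.1.1:** *Let $u\ne0$, and suppose that all functions in $\mathcal F_0\cup\mathcal F_u$ are at most $\Lambda$ on the support of $\pi$. Then*
$$\kappa(u)\ge\frac{1-\rho(u)}{5\Lambda}.$$
*If they are also at least $1/\Lambda$ there, then*
$$\kappa(u)\ge\frac{1-\rho(u)}{2\Lambda^4}.$$

**Proof:** Write $f=1+X$, $g=1+Y$, $G=\sqrt{fg}$, $V=EX^2+EY^2$ and $\rho=\rho(u)$. The variables $X$ and $Y$ are multiples of the centered versions of $\tanh v$ and $\tanh(u+v)$, so $EXY\le\rho V/2$. Therefore $EG^2\le1+V/2$, and
$$EG=1-\frac12E\frac{(X-Y)^2}{(\sqrt f+\sqrt g)^2}\le1-\frac{(1-\rho)V}{8\Lambda}. \tag{3.4}$$
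For $0\le\kappa\le1$ we have $G^{1+\kappa}\le(1-\kappa)G+\kappa G^2$, which gives
$$EG^{1+\kappa}\le1+V\left(\frac\kappa2-\frac{(1-\kappa)(1-\rho)}{8\Lambda}\right).$$
For $\kappa=(1-\rho)/(5\Lambda)\le1/5$ the bracket is not positive. This proves the first claim.

For the second claim, $f$, $g$ and $G$ all lie in $[1/\Lambda,\Lambda]$. Taylor's theorem gives
$$G^{1+\kappa}\le1+(1+\kappa)(G-1)+\tfrac12\kappa(1+\kappa)\Lambda(G-1)^2 .$$
Both partial derivatives of $\sqrt{fg}$ are at most $\Lambda/2$ in this range, so $(G-1)^2\le\Lambda^2(X^2+Y^2)/2$. Together with (3.4) this yields
$$EG^{1+\kappa}\le1+(1+\kappa)V\left(\frac{\kappa\Lambda^3}4-\frac{1-\rho}{8\Lambda}\right).$$
The bracket vanishes at $\kappa=(1-\rho)/(2\Lambda^4)$. ■

### 3.2 The bound for $n$ bits

**Theorem 3.2.1:** *For every $\pi$ and $0<a\le A$ there are constants $\lambda>0$ and $\Lambda<\infty$ with the following property. Let $w\in[-A,A]^n$ have at most $n_0$ coordinates of absolute value less than $a$. Let $v^{(1)},\dots,v^{(K)}$ be random vectors, not necessarily independent, each of which has density at most $\Gamma$ with respect to $\pi^n$. Then every procedure satisfies*
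$$E\,S\le\Gamma\left(\frac{\Lambda^{n_0}}K\right)^{\lambda}.$$
*In particular, if all $|w_j|\ge a$ and each $v^{(i)}$ has distribution $\pi^n$, then $E\alpha\le E\epsilon+K^{-\lambda}$ for every $n$.*

**Proof:** Let $\Lambda$ bound the functions in $\mathcal F_u$ for all $|u|\le A$. By Lemma 3.1.1 and the continuity of $\rho$, there is a $\kappa>0$ with $\kappa\le\kappa(u)$ whenever $a\le|u|\le A$. Put $\lambda=\kappa/(1+\kappa)$.

Let $f$ and $g$ have the form (3.1), with shifts $0$ and $w_j$ respectively and with arbitrary means. By homogeneity,
$$E(fg)^{(1+\kappa)/2}\le c_j\,(Ef\cdot Eg)^{(1+\kappa)/2}. \tag{3.5}$$
Here $c_j=1$ if $|w_j|\ge a$. For the other coordinates we can take $c_j=\Lambda^\kappa$, because for normalized functions $G^{1+\kappa}\le\Lambda^\kappa G$ and $EG\le1$.

Now fix an output $y$ and let $v$ have distribution $\pi^n$. By (2.2), if all coordinates but $v_j$ are held fixed, then $Q^0_v(y)$ and $Q^1_v(y)$ have the form (3.1), with shifts $0$ and $w_j$. This remains true after they are averaged over some of the other coordinates. We may therefore apply (3.5) to $v_n$, then to $v_{n-1}$, and so on. Writing $\bar Q^0,\bar Q^1$ for the averages over all of $v$, we get
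$$E\left(Q^0_v(y)Q^1_v(y)\right)^{(1+\kappa)/2}\le\Lambda^{\kappa n_0}\left(\bar Q^0(y)\bar Q^1(y)\right)^{(1+\kappa)/2}.$$

Put $G_i=\sqrt{Q^0_i(y)Q^1_i(y)}$. By Jensen's inequality and the bound on the densities,
$$E\max_iG_i\le\Big(\sum_iEG_i^{1+\kappa}\Big)^{1/(1+\kappa)}\le\left(K\Gamma\Lambda^{\kappa n_0}\right)^{1/(1+\kappa)}\sqrt{\bar Q^0(y)\bar Q^1(y)} .$$
The square roots sum over $y$ to at most 1. Dividing by $K$ and using $\Gamma\ge1$ proves the bound on $ES$. The last statement follows from (2.4). ■

The theorem applies to the $K=m$ states in which one remaining unit is active, when the weights are drawn independently from $\pi$. It also applies to distributed representations. Let $m$ be even and let the weights be independent normal variables with mean zero and variance $2/m$. Each of the $K=\binom m{m/2}$ states with half of the units active then has a standard normal combined weight. For $n_0=0$ the expected score is $2^{-\Omega(m)}$, for every $n$.

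Limited knowledge of the remaining units does not help. A procedure that is told $k$ arbitrary bits about them is one of $2^k$ fixed procedures, so the bound grows by at most the factor $2^k$.

Nor does orthogonality help. Suppose that each $v^{(i)}$ is conditioned on an event of probability at least $n^{-C}$, such as approximate orthogonality to $w$.³ Then $\Gamma\le n^C$, and for $n_0=0$ a constant score still forces $\ln K=O(\log n)$.

³ In the binary model, the log-odds of $h_0$ given the remaining units depends on their combined weight through $\sum_j\ln(1+\tanh w_j\tanh v_j)$. This sum plays the part of $w\cdot v$. If the $w_j$ are equal, $\pi$ has a density and the terms have mean zero, then by the local limit theorem the sum lies in $[-1,1]$ with probability of order $n^{-1/2}$.

### 3.3 The exact exponent

The proof above loses nothing in the exponent. Let $w=(a,\dots,a)$ with $a>0$, and let the $v^{(i)}$ be independent with distribution $\pi^n$. Denote by $S^*(K)$ the supremum of $ES$ over all $n$ and all procedures.

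**Theorem 3.3.1:** *Let $\lambda^*=\kappa(a)/(1+\kappa(a))$. Then $S^*(K)\le K^{-\lambda^*}$ for every $K$, and*
$$S^*(K)=K^{-\lambda^*+o(1)}\qquad\text{as }K\to\infty.$$

**Proof:** The upper bound is the proof of Theorem 3.2.1 with $\kappa=\kappa(a)$.

For the lower bound fix any $\kappa>\kappa(a)$. There are $f\in\mathcal F_0$ and $g\in\mathcal F_a$ such that $G=\sqrt{fg}$ satisfies $Z=EG^{1+\kappa}>1$. Let $\phi_0$ and $\phi_1$ represent $f$ and $g$ in (3.1).

Divide the input into $N$ blocks of $D$ bits. In each block the procedure selects one position $j$, with probability proportional to $\phi_{h_0}(x_j)$, and it outputs the $N$ selected positions. If all these numbers vanish in a block, it selects uniformly.

Fix $K$ and $N$, and let $D\to\infty$, extending each block by further independent coordinates. When $h_0=0$, the probability of selecting the first position of a block, multiplied by $D$, is at least
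$$E\left[\frac{\phi_0(x_1)}{D^{-1}\sum_{j\le D}\phi_0(x_j)}\ \Big|\ v\right],$$
where $0/0$ is read as 0. The denominator tends to $Ef=1$ almost surely. By the conditional form of Fatou's lemma, the lower limit of this expression is at least $f(v_1)$. The same holds with $g$ when $h_0=1$. All $D^N$ outputs contribute equally to $ES$, so a second use of Fatou's lemma gives
$$S^*(K)\ge\frac1K\,E\max_{i\le K}\prod_{t=1}^NG(v_{it}), \tag{3.6}$$
where the $v_{it}$ are independent with distribution $\pi$.

We estimate the maximum by a change of measure. Let $\tilde\pi$ have density $G^{1+\kappa}/Z$ with respect to $\pi$, and let $r$ be the mean of $\ln G$ under $\tilde\pi$. This mean is finite because $G^{1+\kappa}\ln G$ is bounded. The relative entropy of $\tilde\pi$ from $\pi$ is $(1+\kappa)r-\ln Z\ge0$, so $r>0$. Choose $0<\eta<r$ with $Ze^{-2(1+\kappa)\eta}>1$, and put $r'=r-\eta$.

For large $N$, the sum $\sum_t\ln G(v_{it})$ is within $N\eta$ of $Nr$ with probability at least $1/2$ under $\tilde\pi$. Hence under $\pi$, again for large $N$,
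$$\Pr\Big(\prod_tG(v_{it})\ge e^{Nr'}\Big)\ge\tfrac12Z^Ne^{-(1+\kappa)N(r+\eta)}\ge e^{-(1+\kappa)Nr'} .$$
Take $N=\lfloor\ln K/((1+\kappa)r')\rfloor$. For large $K$ this probability is at least $1/K$. So with probability at least $1-1/e$, the maximum in (3.6) is at least $e^{Nr'}\ge e^{-r'}K^{1/(1+\kappa)}$. Thus $S^*(K)$ is at least a constant times $K^{-\kappa/(1+\kappa)}$. Letting $\kappa$ decrease to $\kappa(a)$ completes the proof. ■

### 3.4 Comparison with discarding examples

There is one obvious way to remove a binary unit exactly. Conditioned on $h_0=0$, the input has the distribution (2.1) with the first factor deleted, so we can keep these examples and discard the rest. This is expensive. If each unit is active half of the time when its turn comes, then $r$ removals leave a fraction $2^{-r}$ of the sample. We now show that the discarded examples could not have been repaired.

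**Theorem 3.4.1:** *Fix $\pi$, $m$ and $0<a\le A$. Suppose that $a\le|w_j|\le A$ for all $j$, and that the weights of the $m$ remaining units are drawn independently from $\pi$. There is a $c>0$, independent of $n$, such that for every procedure with outputs in $\{\pm1\}^n$, every state $h$ and every state $h'\ne0$,*
$$E\sum_y\min\left(Q^1_{\omega(h)}(y),\,P_{\omega(h')}(y)\right)\le2e^{-cn}.$$

**Proof:** Put $U_j=\tanh\omega(h')_j$ and $V_j=\tanh(w_j+\omega(h)_j)$. We claim that $U_j$ is not almost surely an affine function of $V_j$.

- If $h=h'$, this follows from (3.2).
- If $h'$ contains a unit that is not in $h$, varying its weight changes $U_j$ but not $V_j$.
- Otherwise $h$ contains a unit that is not in $h'$. Varying its weight changes $V_j$ but not $U_j$, so the affine function would be constant. But $U_j$ is not constant.

Let $\psi_j$ be the residual of the least squares regression of $U_j$ on $1$ and $V_j$. By continuity in $w_j$, there are constants $s>0$ and $C$ such that
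$$E\psi_j=E\psi_jV_j=0,\qquad E\psi_jU_j\ge s,\qquad|\psi_j|\le C.$$
Consider the event $\sum_jy_j\psi_j\ge sn/2$.

If $y$ is drawn from $P_{\omega(h')}$, the terms $y_j\psi_j$ are independent and have mean at least $s$. By Hoeffding's inequality the event fails with probability at most $e^{-cn}$, where $c=s^2/(8C^2)$.

Suppose instead that $x$ is drawn from $P_{w+\omega(h)}$ and that $y$ is the output of the procedure. Given $x$ and $y$, the $\psi_j$ are independent. Their conditional means are proportional to $E\psi_j(1+x_jV_j)=0$. So the event holds with probability at most $e^{-cn}$.

Bounding the minimum by its first argument on the event, and by its second argument elsewhere, proves the theorem. ■

Suppose that a procedure keeps a fraction $Y$ of the examples from (2.1). Suppose also that the kept examples are within variation distance $\delta$ of a combination model $q$ that has the $m$ remaining weight vectors and any biases. Expanding both distributions over the hidden states gives
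$$(1-\delta)Y\le\Pr\nolimits_p(h_0=0)+\Pr\nolimits_q(h=0)+\Delta,\qquad E\Delta\le2\cdot4^me^{-cn}.$$
The first term is what discarding achieves. The second is the uniform component of $q$, which can be generated without any data.

### 3.5 Small weights

As the weights shrink, $\rho$ tends to 1 and removal becomes possible. Let $w\in\{\pm a\}^n$ and $\tau=\tanh a$, and let $\pi$ be uniform on $[-b,b]$. By negating inputs we may assume that every $w_j=a$. Put $\bar x=E\tanh(a+v)$. Averaging (3.2) over $\pm\mu$ gives $\tau(1-\mu^2)/(1-\tau^2\mu^2)$, so $0\le\bar x\le\tau$.

The following *bit-flipping procedure* has a parameter $N\le n$.

- Draw $h_0$ from its conditional distribution given $x$.
- For $j=1,\dots,N$, independently output $y_j\in\{\pm1\}$. Its mean is $(1-\tau)x_j$ if $h_0=0$, and $(x_j-\bar x)/(1+\tau)$ if $h_0=1$.

Unlike the real-valued procedure, it also alters the examples in which the unit is off. Cancelling the shift by $w$ weakens the remaining units, so the other examples have to be weakened by the same amount.

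**Theorem 3.5.1:** *Let $w\in\{\pm a\}^n$, and let $v^{(1)},\dots,v^{(K)}$ be independent and uniform on $[-b,b]^n$, where $b$ is below a sufficiently small absolute constant. Every procedure satisfies*
$$ES\le K^{-\tau^2b^2/15}+O(b).$$
*If $n\ge7(\ln K+b^{-3/2})/((1-\tau)^2b^2)$, then for a suitable $N$ the bit-flipping procedure satisfies*
$$ES\ge K^{-\tau^2b^2/15}-O(b^{1/4}).$$
*The implied constants are absolute.*

The proof is in Appendix A.

An example from $P_v$ carries about $nb^2/6$ nats of information about $v$. To see when a constant fraction of this can survive, take $a=b=n^{-\beta}$ with $0<\beta<1/4$, and $K=\lceil e^{cnb^2}\rceil$ with $0<c<1/7$. The condition on $n$ holds for large $n$, and the best expected score is
$$\exp\left(-c\,n^{1-6\beta}/15\right)+o(1).$$
It tends to 1 for $\beta>1/6$ and to 0 for $\beta<1/6$.

## 4. Removing a unit from the model

The other way to undo a unit is to add units that cancel it. In the real-valued model this cannot be done. A sum of functions $\mathrm{sp}(\omega\cdot x+\theta)$ with at least one $\omega\neq0$ is convex and not affine on $R^n$, so its difference from any affine function is unbounded. On the binary cube, however, a sum of convex functions can be constant.

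### 4.1 A cancellation identity

We process the weights one binary digit at a time, a familiar device for threshold circuits with large weights (see [GHR92]). The additional requirement here is that every term we introduce has a positive coefficient.

**Lemma 4.1.1:** *Let $L(z)=\sum_ja_jz_j$ on $\{0,1\}^n$, with integers $0\le a_j<2^B$, and let $c$ be a half-integer, that is, $c-\frac12$ is an integer. There are affine functions $E_1,\dots,E_r$, with $r\le2(n+1)^2B$, none of which vanishes at any point of $\{0,1\}^n$, such that*
$$|L-c|+\sum_{i=1}^r|E_i|$$
*is constant on $\{0,1\}^n$.*

**Proof:** We use two identities. In both, $L'$ is a linear form with integer coefficients and $d$ is a half-integer. First,
$$|L'+z_j-d|+|L'+1-z_j-d|=|L'-d|+|L'-(d-1)|, \tag{4.1}$$
as we see by trying both values of $z_j$. Second, with $d'=\lfloor d/2\rfloor+\frac12$,
$$|2L'-d|+|2L'-(4d'-d)|=4|L'-d'|. \tag{4.2}$$
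This holds because $d/2$, $2d'-d/2$ and $d'$ lie strictly between the same two consecutive integers, so that the three expressions have the same sign. In each identity we call the second term on the left the *partner* of the first. Partners take half-integer values, so they never vanish.

We maintain an equation
$$|L-c|+(\text{a positive combination of partners})=\sum_{d\in C}\beta_d\,|\tilde L-d|,\qquad\beta_d\ge0,$$
where $C$ is a set of consecutive half-integers. Initially $\tilde L=L$ and $C=\{c\}$.

A round has two stages. First, for each $j$ whose coefficient in $\tilde L$ is odd, we write $\tilde L=L'+z_j$ and add to both sides the partners (4.1) of the terms on the right, with coefficients $\beta_d$. This replaces $\tilde L$ by $L'$ and enlarges $C$ by one element. Second, when all the coefficients are even, we write $\tilde L=2L'$ and do the same with (4.2). This leaves at most $|C|/2+1$ elements in $C$.

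By induction, $|C|\le n+2$ at the start of each round and $|C|\le2n+2$ throughout. A round therefore adds at most $(n+1)(2n+2)$ partners. After $B$ rounds $\tilde L=0$, and the right side is constant. The positive coefficients can be absorbed into the partners. ■

### 4.2 Units with arbitrary coefficients

**Theorem 4.2.1:** *Let $n\ge2$, and let*
$$F(x)=\sum_{i=1}^s\mathbf 1[\ell_i(x)>0]\;l_i(x),$$
*where $\ell_i$ and $l_i$ are affine functions with arbitrary real coefficients. For every $\delta>0$ there is a binary combination model with $O(sn^3\log n)$ hidden units whose log-probability is within $\delta$ of $F$ plus a constant, everywhere on $\{\pm1\}^n$. The bound on the number of units depends neither on $\delta$ nor on the coefficients.*

**Proof:** It suffices to treat one term $\mathbf 1[\ell>0]\,l$. Every linear threshold function of $n$ bits can be written with integer weights of absolute value $2^{O(n\log n)}$ [MTT61]. Substitute $z_j=(1\pm x_j)/2$, choosing the signs so that these weights are nonnegative. Then $\ell>0$ exactly when $E_0=L-c>0$, for some $L$ and $c$ as in Lemma 4.1.1 with $B=O(n\log n)$.

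Take $E_1,\dots,E_r$ from the lemma. Since $t_+=(|t|+t)/2$, the sum $\sum_{i=0}^r(E_i)_+$ agrees on the cube with an affine function $H$. Let $H^*$ be a number larger than all values of $H$ on the cube, and consider the $r+2$ hidden units
$$\mathrm{sp}(ME_0+l)+\sum_{i=1}^r\mathrm{sp}(ME_i)+\mathrm{sp}\big(M(H^*-H)\big).$$
As $M\to\infty$, every argument tends to $\pm\infty$ at every point of the cube. The sum is therefore
$$MH+\mathbf 1[E_0>0]\,l+M(H^*-H)+o(1)=\mathbf 1[\ell>0]\,l+MH^*+o(1),$$
and a large enough $M$ gives the required accuracy. ■

**Corollary 4.2.2:** *Let $n\ge2$ and $0<\delta<1$. For any hidden unit there are $O(\delta^{-1/2}n^3\log n)$ further units with the following property. Adding them to any binary combination model that contains the given unit produces, within a factor $e^{\pm\delta}$ at every point, the distribution of the model without that unit.*

**Proof:** Fix an integer $r$. Interpolate $\mathrm{sp}$ linearly at the points $\pm t_k$, where $e^{-t_k/2}=1-k/r$ for $0\le k<r$, and continue with slopes 0 and 1 outside them. On $[t_k,t_{k+1}]$ and its mirror image, the second derivative of $\mathrm{sp}$ is at most $(r-k)^2/r^2$, and the length of the interval is at most $2/(r-k-1)$. The error there is at most $2/r^2$. Outside the interpolation points it is at most $1/r^2$.

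Thus $-\mathrm{sp}(w\cdot x+\theta)$ is within $\delta/4$ of a constant plus $O(\delta^{-1/2})$ terms of the form allowed in Theorem 4.2.1. Apply that theorem with accuracy $\delta/4$. Normalization at most doubles the total error. ■

The theorem has two other consequences. Taking the $l_i$ to be large negative constants shows that the uniform distribution on the binary solutions of any $s$ linear inequalities, if there are any, is a limit of models with $O(sn^3\log n)$ hidden units. Also, up to polynomial factors in size, combination models uniformly approximate the same log-probabilities as one-hidden-layer rectifier networks with arbitrary signed output weights. One direction is Theorem 4.2.1, and the other is the interpolation in Corollary 4.2.2.

The added units can have very large weights, so these results are consistent with the lower bound of [MCPZ13], which assumes a bound on the weights. We do not know whether the factor $n^3\log n$ can be reduced.

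## Appendix A. The best score for small weights

In this section we prove Theorem 3.5.1. All estimates are uniform in $\tau\in(0,1)$. Put
$$t=\frac{\tau^2b^2\ln K}{15},\qquad\gamma=1-\tau,\qquad\mu=\tanh v,\qquad R=\frac{\mu^2}{1+\tau\mu}.$$
By (3.2),
$$\tanh(a+v)=\tau+(1-\tau^2)(\mu-\tau R). \tag{A.1}$$
Since $v$ is uniform on $[-b,b]$, $\mu=v+O(b^3)$ and $R=v^2+O(b^3)$, we have
$$E\mu=0,\quad E\mu^2=\frac{b^2}3(1+O(b)),\quad\mathrm{Var}\,R=\frac{4b^4}{45}(1+O(b)),\quad E\mu R=O(b^4). \tag{A.2}$$

We begin with the upper bound. By (A.1), $\rho(a)$ is the correlation of $\mu$ and $\mu-\tau R$. Hence
$$1-\rho(a)^2=\tau^2\,\frac{\mathrm{Var}\,R-(E\mu R)^2/E\mu^2}{\mathrm{Var}(\mu-\tau R)}=\frac{4\tau^2b^2}{15}(1+O(b)).$$
The logarithmic derivative of a function of the form (3.1) has absolute value at most 2. So the second part of Lemma 3.1.1 applies with $\Lambda=e^{4b}$, and it gives $\kappa(a)\ge(1-O(b))\tau^2b^2/15$. By Theorem 3.3.1,
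$$ES\le e^{-(1-O(b))t}\le e^{-t}+O(b).$$

For the lower bound, let $N$ be the least integer for which $I=N\gamma^2b^2/6$ satisfies
$$I\ge(1+\sqrt b)\ln K+b^{-3/2}.$$
For small $b$ the assumption on $n$ ensures that $N\le n$.

By (A.1), given $v$ the output bits are independent. The mean of a bit is $\gamma\mu$ when $h_0=0$, and $\gamma\mu-\gamma\tau(R-ER)$ when $h_0=1$. Two bits with means $s,s'=O(b)$ have affinity $1-(1+O(b))(s-s')^2/8$. Affinity is multiplicative over coordinates, so by (A.2) the expected affinity of $Q^0_v$ and $Q^1_v$ is
$$\left(1-(1+O(b))\frac{\gamma^2\tau^2b^4}{90}\right)^N=\exp\left(-(1+O(b))\frac{\tau^2b^2I}{15}\right)\ge e^{-t}-O(\sqrt b). \tag{A.3}$$

It remains to identify the state when $h_0=0$, for which we use the standard random coding argument. Define
$$\iota_i(y)=\sum_{j\le N}\ln\left(1+\gamma y_j\tanh v^{(i)}_j\right),$$
and decode $y$ as an index that maximizes $\iota_i(y)$. For the true index, $\iota_i$ is a sum of independent terms, with total mean $(1+O(b))I$ and total variance $O(I)$. By Chebyshev's inequality it falls below $(1-\sqrt b/2)I$ with probability $O(1/(bI))=O(\sqrt b)$.

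For any other index, $v^{(i)}$ is independent of $y$, so $Ee^{\iota_i}=1$. By Markov's inequality, the probability that some other index reaches the same threshold is at most
$$Ke^{-(1-\sqrt b/2)I}\le\exp(-b^{-3/2}/2).$$
The probability of a decoding error is therefore $O(\sqrt b)$.

The score is at least the part of the average affinity that comes from correctly decoded outputs. By Cauchy–Schwarz, the incorrectly decoded outputs contribute at most the square root of the error probability. Subtracting this from (A.3) gives $ES\ge e^{-t}-O(b^{1/4})$. ■
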